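# A sharp memory threshold for estimating vine copulas from streaming data

Claude

*Autonomous unpublished manuscript*

## Abstract

Vine copulas describe multivariate dependence through bivariate copulas arranged in a sequence of trees. This paper determines which trees can be estimated from an i.i.d. stream with very little memory. The vine is simplified and of known structure, and its margins and pair copulas are Hölder smooth of order $\gamma\ge3$, with densities bounded away from zero. The target is the value of a pair copula in tree $j\ge2$ at an interior point fixed in advance. The rate $n^{-1/2}$ is attainable with polylogarithmic memory if and only if $j\le\gamma$. For $j<\gamma$, one pass and $O(\log n)$ bits suffice. For $j>\gamma$, memory polynomial in $n$ is necessary, even with $n^{o(1)}$ passes, although $O(n^{1/\gamma}\log n)$ bits give this rate up to a logarithm in every tree. In a larger model, with no vine structure on the conditional margins, the exponent of the one-pass trade-off between memory and error is found exactly for $\gamma<j<2\gamma-1$.

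## 1. Introduction

When observations arrive too quickly to be stored, inference has to be based on a summary that is updated as they pass. For a mean, a few registers give the accuracy of the whole sample. Conditional dependence is more delicate. Each observation must first be transformed by conditional distribution functions, and a small summary cannot hold accurate estimates of those functions.

Gregory (2018) combined quantile summaries (Greenwald and Khanna, 2001) to approximate a bivariate empirical copula, and proposed vines as the route to higher dimensions. In that proposal only the first tree is summarised over the whole stream. Later trees are computed from a buffer of recent observations, so their accuracy is limited by the length of the buffer. This paper asks whether that loss can be avoided. Gregory's bivariate guarantee concerns arbitrary streams. The question here is statistical, so the stream is i.i.d. and error is measured from the population copula.

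The answer depends on the depth of the tree. Consider a simplified vine of known structure whose margins and pair copulas have Hölder smoothness $\gamma\ge3$ and densities bounded below. For one value of a pair copula in tree $j\ge2$, at an interior point fixed in advance, the results are as follows.

| Tree | Memory in bits | Result |
|---|---|---|
| $j<\gamma$ | $O(\log n)$ | error $O_P(n^{-1/2})$ in one pass |
| $j\le\gamma$ | $O(\log^6 n)$ | one-pass estimate equivalent to the empirical copula computed with all lower trees known |
| $j>\gamma$ | below a positive power of $n$ | error $n^{-1/2+o(1)}$ is impossible, even with $n^{o(1)}$ passes |
| every $j$ | $O(n^{1/\gamma}\log n)$ | error $O_P(\sqrt{\log n/n})$ in one pass |

Thus the simplifying assumption removes the effect of depth on the statistical rate, but not its effect on memory.

The closest statistical work places no limit on memory. Hobæk Haff and Segers (2015) conjectured that their pair-copula estimator behaves as if the lower trees were known. Gijbels et al. (2015) gave conditions for such behaviour, and Portier and Segers (2018) proved it for a smoothed estimator with one conditioning variable. Nagler and Czado (2016) obtained dimension-free rates for simplified vine densities. For streams, Schulz et al. (2026) fit parametric vines online, and Quan and Lin (2022) determine the memory needed to estimate a whole regression function. Memory lower bounds in other statistical problems are given by Steinhardt and Duchi (2015) and Diakonikolas et al. (2019); see also Berg et al. (2024). The bound proved here does not count the bits needed to store the lower trees. That count is polynomial for every $j\ge2$, including the depths at which logarithmic memory is enough.

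The next section introduces the models. Sec. 3 constructs the summary and Sec. 4 analyses it. Sec. 5 proves the lower bounds and treats all trees with polynomial memory. Two local estimates are left to the appendix.

## 2. Vine copulas

A regular vine on $d$ variables is a nested sequence of $d-1$ trees (Bedford and Cooke, 2002; Aas et al., 2009). An edge $(X,Y\mid Z)$ of tree $j$ is labelled by two variables and a vector $Z$ of $m=j-1$ others. Write
$$U=F_1(X\mid Z),\qquad V=F_2(Y\mid Z),$$
where $F_1,F_2$ are the conditional distribution functions. The vine is *simplified* if, on every edge, $(U,V)$ is independent of $Z$. The distribution function $C$ of $(U,V)$ is the pair copula of the edge.

Three standard facts will be used.

- Any choice of margins and pair copulas with positive densities defines a simplified vine distribution. Its density is the product of the marginal densities and of $\partial_1\partial_2C(U,V)$ over the edges.
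- The variables $U,V$ of the next tree are among the values $\partial_2C(U,V)$ and $\partial_1C(U,V)$ of the current tree.
- The components of $Z$ can be ordered so that $(X,Z_r\mid Z_1,\dots,Z_{r-1})$ is an edge for each $r\le m$, and $U$ is computed along these edges.

### 2.1. Smoothness classes

Fix $\gamma\ge3$ and $M\ge2$, and put $\beta=\gamma-1$. The Hölder norm $\|f\|_\gamma$ is the largest of the sup norms of the derivatives of order less than $\gamma$ and the Hölder constants, with exponent $\gamma+1-\lceil\gamma\rceil$, of the highest of these derivatives.

For a fixed regular vine, $\mathcal V$ is the class of simplified vine distributions on $[0,1]^d$ whose marginal distribution functions and pair copulas have $\|\cdot\|_\gamma\le M$ and densities at least $1/M$.

The class $\mathcal P_m$ consists of the laws of $W=(X,Y,Z)$ on $[0,1]^{m+2}$ such that:

- the density of $Z$ lies in $[1/M,M]$;
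- $\|F_i\|_\beta\le M$ on $[0,1]^{m+1}$ and $\partial_xF_i\ge1/M$, for $i=1,2$;
- $(U,V)$ is independent of $Z$, and $\|C\|_\gamma\le M$.

By the facts above and the chain rule, every edge in tree $m+1$ of a member of $\mathcal V$ gives a member of $\mathcal P_m$, with a larger $M$. Upper bounds for $\mathcal P_m$ therefore apply to $\mathcal V$. The results involve the exponent
$$\mu=\frac{m/\beta-1}{2\gamma}=\frac{j-\gamma}{2\gamma(\gamma-1)}.$$

### 2.2. Summaries

The stream consists of $n$ i.i.d. observations. An algorithm with $s$ bits carries one of $2^s$ states between observations. It knows $n$, the class, the edge and the point $(u,v)\in(0,1)^2$. Its updates may depend arbitrarily on the state, the time, the current observation and a freely available random seed. A $P$-pass algorithm reads the same stream $P$ times. It *has error $r$* on a class if its output satisfies $\mathbb P(|\hat C-C(u,v)|>r)\le1/4$ for every law in the class.

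The benchmark is the empirical copula of the unobservable pairs $(U_i,V_i)$, whose influence function is
$$\zeta=1_{\{U\le u,V\le v\}}-C(u,v)-\partial_1C(u,v)\,(1_{\{U\le u\}}-u)-\partial_2C(u,v)\,(1_{\{V\le v\}}-v).$$
Constants in $\lesssim$ and $O(\cdot)$ may depend on $d,m,\gamma,M$ and, locally uniformly, on $(u,v)$. All bounds are uniform over the class, and $n$ is taken to be large.

## 3. Pair copulas for streaming data

Throughout Secs. 3 and 4 the law belongs to $\mathcal P_m$ with $1\le m<2\beta$. Put $q_1(z)=F_1^{-1}(u\mid z)$ and $q_2(z)=F_2^{-1}(v\mid z)$, so that
$$C(u,v)=\mathbb P\{X\le q_1(Z),\,Y\le q_2(Z)\}.$$
The summary keeps a coarse estimate of $q=(q_1,q_2)$. It corrects the resulting bias by visiting small random cubes, fitting $q$ there, and discarding each fit after use. The fits use the recursion of Robbins and Monro (1951), and the corrections form a multilevel Monte Carlo sum (Giles, 2008).

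### 3.1. Quantile fits

A cube of level $l$ is a dyadic subcube of $[0,1]^m$ of side $2^{-l}$. Put
$$k_l=2^{ml},\qquad \delta_l=2^{-\beta l},\qquad t_l=\lceil\delta_l^{-2}\rceil .$$
A *fit* on such a cube $Q$ is a pair $p=(p_1,p_2)$ of polynomials of degree less than $\beta$. It is computed from the next $t_l$ observations with $Z\in Q$, using a constant number of registers. Appendix A.1 gives the recursion and shows that $e=\max_i\sup_Q|p_i-q_i|$ satisfies
$$e\lesssim1,\qquad \mathbb E e^4\lesssim\delta_l^4. \tag{1}$$

### 3.2. Smoothed counts

Fix a smooth function $K$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\int x^rK'(x)\,dx=0$ for integers $1\le r<\gamma$. For a bandwidth $w\le1$ define
$$\Psi(W;p)=(K_1,K_2,K_1K_2),\qquad K_1=K\Big(\frac{p_1(Z)-X}{w}\Big),\quad K_2=K\Big(\frac{p_2(Z)-Y}{w}\Big).$$
This approximates $\Psi^*(W)=(1_{\{U\le u\}},1_{\{V\le v\}},1_{\{U\le u,V\le v\}})$, whose conditional mean given $Z$ is $\psi=(u,v,C(u,v))$. The analysis, though not the algorithm, uses the linear form
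$$\ell(x_1,x_2,x_3)=x_3-\partial_1C(u,v)\,x_1-\partial_2C(u,v)\,x_2 ,$$
for which $\zeta=\ell(\Psi^*-\psi)$.

Write $\mathbb E_z$ for expectation given $Z=z$, and suppose that $|p_i(z)-q_i(z)|\le e\lesssim1$. Appendix A.2 shows that
$$|\ell(\mathbb E_z\Psi(W;p)-\psi)|\lesssim e^2+w^\gamma,\qquad |\mathbb E_z\Psi(W;p)-\psi|\lesssim e+w^\beta, \tag{2}$$
$$\mathbb E_z|\Psi(W;p)-\Psi(W;q)|^2\lesssim\min(e,e^2/w),\qquad \mathbb E_z|\Psi(W;q)-\Psi^*(W)|^2\lesssim w. \tag{3}$$

### 3.3. Updating the summary

Let $L$ be the least level with $\delta_L\le n^{-1/4}/\log n$. The summary has three parameters:

- a base level $b<L$, with $S=k_b$ base cubes;
- a bandwidth $w\ge n^{-1/2}$ tending to zero;
- a calibration length $n_1$ between $n/\log n$ and $n/2$.

#### 3.3.1. Calibrate

During the first $n_1$ observations, each base cube $Q$ processes those observations that fall in it. It first computes and stores a fit $p_Q$. Then, for $l=b+1,\dots,L$, it performs
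$$r_l=\Big\lfloor\frac{n_1}{32M(l-b)^2k_lt_l}\Big\rfloor$$
rounds of the following operation.

1. Let $Q'$ be the cube of level $l$ containing the next observation in $Q$.
2. Compute a fit $p$ on $Q'$, and then a fit $p'$ on the parent of $Q'$. If $l=b+1$, use $p'=p_Q$ instead.
3. Return the average of $\Psi(W;p)-\Psi(W;p')$ over the next $t_l$ observations in $Q'$.

The correction $D_Q$ is the sum, over $l$, of the average value returned at level $l$.

#### 3.3.2. Insert

Each remaining observation $W_i$ contributes $\Psi(W_i;p_Q)+D_Q$, where $Q$ is its base cube. Let $\hat\psi$ be the average of these contributions.

### 3.4. Querying the summary

Put $h=(n^{-1/2}+w^\gamma)^{1/2}$. Run three copies of the summary, for the points
$$\tau_0=(u,v),\qquad \tau_1=(u+h,v),\qquad \tau_2=(u,v+h).$$
Write their results as $\hat\psi_i=(\hat\tau_i,\hat c_i)\in\mathbb R^2\times\mathbb R$. Solve $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\hat\tau_i=(u,v)$, and return
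$$\hat C=\lambda_0\hat c_0+\lambda_1\hat c_1+\lambda_2\hat c_2 .$$
Return $0$ if the system is singular or the calibration was not completed.

Each base cube needs a constant number of registers. Real registers are rounded to multiples of $n^{-10}$. This is allowed for in (1) and changes the running sums by $O(n^{-9})$. The memory is therefore $O(S\log n)$ bits.

## 4. Error and efficiency analysis

**Theorem 1 (Error bound).** *Let $1\le m<2\beta$ and $j=m+1$. The parameters can be chosen so that the following hold on $\mathcal P_m$, and hence in tree $j$ of $\mathcal V$.*

1. *If $j<\gamma$, the summary uses $O(\log n)$ bits and $\hat C-C(u,v)=O_P(n^{-1/2})$.*
2. *If $j\le\gamma$, it uses $O(\log^6n)$ bits and $\hat C-C(u,v)=n^{-1}\sum_{i\le n}\zeta_i+o_P(n^{-1/2})$.*
3. *If $j>\gamma$ and $0<\alpha\le\mu$, it uses at most $n^\alpha$ bits and $\hat C-C(u,v)=O_P\big(n^{-(1+\alpha)/(2+2\mu)}\log^2n\big)$.*

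*Proof.* Since $m<2\beta$, there is an $\eta>0$ with $k_L\le n^{1/2-\eta}$ and $k_Lt_L\le n^{1-\eta}$. In particular,
$$\sum_l\frac1{r_l}\le1,\qquad \frac1{r_lt_l}\lesssim\frac{(l-b)^2k_l}{n_1}. \tag{4}$$

A round at level $l$ waits for at most $4t_l$ observations, each in a set of probability at least $1/(Mk_l)$. The calibration time of a base cube is therefore dominated by a sum of independent geometric variables, with mean at most $n_1/2$ and variance $O(k_Ln_1)$. By Chebyshev's inequality, some cube fails to finish with probability $O(Sk_L/n_1)=o(1)$. We may thus suppose that the first $n_1$ observations are continued by an infinite auxiliary stream, used only for calibration. The calibrations of different base cubes are then independent, and independent of the later observations.

For $i>n_1$ put $\xi_i=\Psi(W_i;p_Q)+D_Q-\Psi^*(W_i)$. Let $E_Q$ be its mean given the calibration and $Z_i\in Q$, and let $\bar E=\sum_Q\mathbb P(Z\in Q)E_Q$. Then
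$$\hat\psi-\psi=\frac{\sum_{i>n_1}(\Psi^*(W_i)-\psi)}{n-n_1}+\underbrace{\mathbb E\bar E}_{\mathbf A}+\underbrace{\bar E-\mathbb E\bar E}_{\mathbf B}+\underbrace{\frac{\sum_{i>n_1}(\xi_i-\bar E)}{n-n_1}}_{\mathbf C}.$$
Define
$$\vartheta_l=\min(\delta_l,\delta_l^2/w),\qquad \Sigma=\sum_{l=b+1}^L(l-b)^2k_l\vartheta_l,\qquad \rho^2=w^{2\gamma}+\delta_L^4+\frac{\Sigma}{n_1S}+\frac{\delta_b+w}{n}.$$
Theorems 2, 3 and 4 below bound the three labelled terms. Since $2\beta>\gamma$, they give
$$\hat\psi-\psi=o_P(h),\qquad \ell(\hat\psi-\psi)=\frac{\sum_{i>n_1}\zeta_i}{n-n_1}+O_P(\rho). \tag{5}$$

Apply (5) to each of the three copies, with its own $\psi_i$ and $\ell_i$. The first relation gives $(\lambda_0,\lambda_1,\lambda_2)=(1,0,0)+o_P(1)$. Taylor's theorem gives
$$\hat c_i=C(\hat\tau_i)+\ell_i(\hat\psi_i-\psi_i)+o_P(h^2),$$
$$\Big|\sum_i\lambda_iC(\hat\tau_i)-C(u,v)\Big|\lesssim\sum_i|\lambda_i|\,|\hat\tau_i-\tau_0|^2=o_P(h^2).$$
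Consequently
$$\hat C-C(u,v)=\frac{\sum_{i>n_1}\zeta_i}{n-n_1}+O_P(\rho)+o_P(n^{-1/2}).$$
It remains to choose the parameters.

1. If $m<\beta$, take $b=0$, $w=n^{-1/2}$ and $n_1=\lfloor n/2\rfloor$. Then $k_l\delta_l$ decays geometrically, so $\Sigma\lesssim1$ and $\rho\lesssim n^{-1/2}$.
2. If $m\le\beta$, take $S\asymp\log^5n$, $w=n^{-1/2}$ and $n_1=\lceil n/\log n\rceil$. Then $\Sigma\le L^3$ and $\rho=o(n^{-1/2})$. Restoring the first $n_1$ terms to the average changes it by $o_P(n^{-1/2})$.
3. If $\beta<m<2\beta$, then $k_l\vartheta_l\le w^{1-m/\beta}=w^{-2\gamma\mu}$ for all $l$. Take $n_1=\lfloor n/2\rfloor$, take $S\asymp n^\alpha/\log n$ with a small enough constant, and put $w^\gamma=(nS)^{-1/(2+2\mu)}$. Here $b<L$ because $\mu<1/6$ and $k_L\ge n^{1/4}$. This gives $\rho\lesssim L^{3/2}w^\gamma$. ∎

**Theorem 2 (Bound on A).** *Both $x=\mathbb EE_Q$ and $x=\mathbf A$ satisfy $|\ell(x)|\lesssim\delta_L^2+w^\gamma$ and $|x|\lesssim\delta_L+w^\beta$.*

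*Proof.* Condition on $p_Q$. For $l>b$, let $G_l$ be the mean of $\Psi(W;p)$ given $Z\in Q$, where $p$ is an independent fit on the level-$l$ cube containing $Z$. Define $G_b$ in the same way with $p=p_Q$. A round selects $Q'$ with its conditional probability, so a round at level $l$ has mean $G_l-G_{l-1}$. Since $E_Q=G_b+D_Q-\psi$,
$$\mathbb E[E_Q\mid p_Q]=G_L-\psi. \tag{6}$$
Now apply (1) and (2) at level $L$. ∎

**Theorem 3 (Bound on B).** *We have $\mathbb E\,\ell(\mathbf B)^2\lesssim w^{2\gamma}+\Sigma/(n_1S)$. Both $x=E_Q-\mathbb EE_Q$ and $x=\mathbf B$ satisfy $\mathbb E|x|^2\lesssim w^{2\beta}+o(n^{-1/2})$.*

*Proof.* Let $\Delta$ be the value returned by a round at level $l$. Given $Q'$ and the two fits, it is an average of $t_l$ i.i.d. terms. Bound their mean by (2) and their variance by (3), and then use (1). Since $\delta_l^4\lesssim\vartheta_l/t_l$, this gives
$$\mathbb E\,\ell(\Delta)^2\lesssim w^{2\gamma}+\vartheta_l/t_l,\qquad \mathbb E|\Delta|^2\lesssim w^{2\beta}+1/t_l .$$
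The rounds are independent given $p_Q$, and the right side of (6) does not depend on $p_Q$. Hence (4) yields
$$\operatorname{Var}\ell(E_Q)\lesssim w^{2\gamma}+\Sigma/n_1,\qquad \mathbb E|E_Q-\mathbb EE_Q|^2\lesssim w^{2\beta}+L^3k_L/n_1 .$$
The last term is $o(n^{-1/2})$. Finally, the $E_Q$ are independent and their weights in $\bar E$ are at most $M/S$. ∎

**Theorem 4 (Bound on C).** *We have $\mathbb E|\mathbf C|^2\lesssim(\delta_b+w)/n$.*

*Proof.* Write $D_Q=E_Q-(G_b-\psi)$. The two preceding theorems, (1), (2) and $w\ge n^{-1/2}$ give $\mathbb E|D_Q|^2\lesssim\delta_b+w$. By (3), $\mathbb E|\xi_i|^2\lesssim\delta_b+w$. Given the calibration, the $\xi_i$ are i.i.d. with mean $\bar E$. ∎

## 5. Higher trees

The polynomial memory in the last part of Theorem 1 cannot be avoided.

**Theorem 5 (Memory bound).** *Let $j=m+1>\gamma$ and $\epsilon>0$.*

1. *Fix any edge in tree $j$ of any regular vine. There is an $\epsilon'>0$ such that, for large $n$, no algorithm has error $n^{-1/2+\epsilon'}$ on $\mathcal V$ if it makes one pass with $s\le n^{\mu/(j-1)-\epsilon}$, or $P$ passes with $Ps\le n^{\mu/(2j)}$. This remains true when the margins are known to be uniform.*
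2. *Suppose that $j<2\gamma-1$ and $0<\alpha<\mu$. For large $n$, no one-pass algorithm with at most $n^\alpha$ bits has error $n^{-(1+\alpha)/(2+2\mu)-\epsilon}$ on $\mathcal P_m$.*

Part 1 and Theorem 1 place the threshold for polylogarithmic memory at $j=\gamma$. Part 2 matches the exponent in Theorem 1.

The reason for the threshold is as follows. A pair copula can contain a ripple of width $w=n^{-1/(2\gamma)}$ and height $n^{-1/2}$. To detect it, an algorithm must locate $U$ to within $w$ for at least a fraction $w$ of the observations. Each of $m$ lower pair copulas can shift $U$ by this amount, independently on $w^{-1/\beta}$ intervals. With little memory, all $m$ shifts are known for only a fraction of about $w^{m/\beta}$ of the observations. This is too few exactly when $m>\beta$.

### 5.1. Two hypotheses

Notation introduced in Secs. 3 and 4 is reset here. Fix a small $\eta>0$, on which constants may now depend. Put $R=n^\eta$, and let $n^{-1/(2\gamma)}\le w\le R^{-3}$. Let $N$ be the largest multiple of $3$ not exceeding $(wR^2)^{-1/\beta}$.

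Choose a smooth function $\varphi$ supported in $(-1,2)$, equal to $1$ on $[0,1]$, with integral zero. For $i=0,\dots,N-1$, let $\varphi_i$ be the $1$-periodisation of $z\mapsto\varphi(Nz-i)$. On $[i/N,(i+1)/N)$ we have $\varphi_i=1$, and only $\varphi_{i-1},\varphi_i,\varphi_{i+1}$ can be nonzero, with indices taken modulo $N$.

The construction uses $p$ fields. Each field divides $[0,1]^m$ into $k$ cells and attaches a bump to each cell.

- For $\mathcal V$, take $p=m$ and $k=N$. The cells of field $r$ are the slabs $\{i/N\le z_r<(i+1)/N\}$, with bumps $\varphi_i(z_r)$.
- For $\mathcal P_m$ with $m<2\beta$, take $p=1$ and $k=N^m$. The cells are the cubes of side $1/N$, with bumps $\prod_r\varphi_{i_r}(z_r)$.

In both cases $k\le w^{-2}\le n$. Let $\varpi$ be a smooth probability density supported in $[-1,1]$. Give the bumps independent coefficients $\sigma$ with density $R^{-1}\varpi(\cdot/R)$. Define $f_r(z)$ to be $w$ times the resulting linear combination of the bumps of field $r$.

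Let $\omega$ be smooth, compactly supported in $(0,1)$, and equal to $1$ near $u$. Take $Z$ uniform and $F_2(y\mid z)=y$. Let $F_1(\cdot\mid z)$ be the composition, in the order $r=1,\dots,p$, of the maps
$$x\mapsto x+\omega(x)f_r(z). \tag{7}$$

Fix an integer $A\ge6/\eta$. Choose a smooth $G$ supported in $[-1,1]$ with $G(0)\ne0$, $|G'|\le1$ and $|\widehat{G'}(\xi)|\lesssim|\xi|^A$. A translated multiple of the $A$-th derivative of a bump will do. Choose a smooth $H$ compactly supported in $(0,1)$ with $H(v)\neq0$ and $|H'|\le1$. With $\kappa=w^{\gamma-1}/R$, the two hypotheses for the target are
$$C^{(0)}(x,y)=xy,\qquad C^{(1)}(x,y)=xy+\kappa w\,G\Big(\frac{x-u}{w}\Big)H(y).$$
Their values at $(u,v)$ differ by a constant multiple of $w^\gamma/R$.

We have $\|f_r\|_\beta\lesssim wRN^\beta\le1/R$ and $\|C^{(1)}-C^{(0)}\|_\gamma\lesssim1/R$. All these laws therefore belong to $\mathcal P_m$ for large $n$.

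In the first case they also give members of $\mathcal V$. Put the copula
$$(x,z)\mapsto xz+\omega(x)\int_0^zf_r$$
on the edge $(X,Z_r\mid Z_1,\dots,Z_{r-1})$. It has uniform margins because $\int_0^1f_r=0$, it is within $O(1/R)$ of independence in $\|\cdot\|_\gamma$, and its derivative in $z$ is (7). Put $C^{(0)}$ or $C^{(1)}$ on the target edge and independence on all other edges. The variables outside $(X,Y,Z)$ are then independent uniform variables, and can be treated as part of the seed.

Let $\mathbb P_0,\mathbb P_1$ be the two joint laws of the coefficients and the stream. They agree on $\mathcal G=(\sigma,(X_t,Z_t)_{t\le n})$. Given $\mathcal G$, the $Y_t$ are independent. They are uniform under $\mathbb P_0$, while under $\mathbb P_1$ they have densities
$$1+\kappa a_tH'(y),\qquad a_t=G'\big((U_t-u)/w\big).$$

**Theorem 6 (Indistinguishability).** *Consider a $P$-pass algorithm with $s\ge1$ bits. Put $q=2Ps$, and let $q_*=1$ if $P=1$ and $q_*=q$ otherwise. Let $T$ be a positive integer with $T\le\min\{n,\,k/(wR)^2,\,w^{1-2\gamma}\}$. If*
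$$nw^{2\gamma-1}\Big\{q_*R\Big(\frac qk\Big)^p+\frac{q_*q\log n}{Tw}+w^{2\gamma-1}T\Big\}\longrightarrow0, \tag{8}$$
*then the total variation distance between the laws of the output under $\mathbb P_0$ and $\mathbb P_1$ tends to zero.*

*Proof of Theorem 5.* An algorithm whose error is less than half the separation of the two targets makes that distance at least $1/2$.

For part 1, take $w=Rn^{-1/(2\gamma)}$ and $T=\lfloor k/(wR)^2\rfloor\le w^{-5/2}$. The separation is of order $n^{-1/2}R^{\gamma-1}$. The left side of (8) is at most
$$n^{O(\eta)}\big\{q_*q^mn^{-\mu}+q_*q\,n^{-1/(2\gamma\beta)}+n^{-3/(4\gamma)}\big\},$$
where the constant in the exponent does not depend on $\eta$. Since $\mu/m<1/(2\gamma\beta)$, either memory restriction makes this tend to zero when $\eta$ is small.

For part 2, take $s=\lfloor n^\alpha\rfloor$, $w=R^{-1}(ns)^{-1/(2\gamma(1+\mu))}$ and $T=\lfloor k/w\rfloor\le w^{-3}$. These are admissible for small $\eta$, because $\alpha<\mu$. As $k^2\le w^{-4}\le w^{-2\beta}$, we have $w^{2\gamma-1}T\le1/k$. Also $k\gtrsim w^{-m/\beta}R^{-4}$. The left side of (8) is therefore
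$$\lesssim nw^{2\gamma-1}Rs/k\lesssim R^5ns\,w^{2\gamma(1+\mu)}\le1/R .$$
The separation is of order $R^{-\gamma-1}(ns)^{-1/(2+2\mu)}$, and $\eta$ is arbitrarily small. ∎

### 5.2. The information in one block

*Proof of Theorem 6.* The bounds below are uniform in the seed, so fix it. Divide the stream into at most $2n/T$ blocks of length at most $T$. Let $\Pi$ list the states at all block boundaries in all passes. Its restriction $\Pi_{\mathcal B}$ to the two ends of a block $\mathcal B$ takes at most $2^q$ values.

For a value $\pi$ of $\Pi_{\mathcal B}$, let $E(\pi)$ be the set of vectors $(Y_t)_{t\in\mathcal B}$ that carry each listed incoming state to the listed outgoing state. This set depends only on $\pi$ and on $D=(X_t,Z_t)_{t\in\mathcal B}$. Given $\mathcal G$, fixing $\Pi$ restricts the $Y_t$ to a product of such sets, which is the usual rectangle property of communication protocols. Under $\mathbb P_0$, the blocks are thus conditionally independent given $(\mathcal G,\Pi)$, each uniform on its set.

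It follows that the likelihood ratio of $(\mathcal G,\Pi)$ is $\prod_{\mathcal B}(1+\Lambda_{\mathcal B})$, where
$$\Lambda_{\mathcal B}=\mathbb E_0\Big[\prod_{t\in\mathcal B}\big(1+\kappa a_tH'(Y_t)\big)-1\;\Big|\;\mathcal G,\Pi\Big].$$
By the same conditional independence, $\mathbb E_0\Lambda_{\mathcal B}\Lambda_{\mathcal B'}=0$ for distinct blocks. It is therefore enough to prove that $\sum_{\mathcal B}\mathbb E_0\Lambda_{\mathcal B}^2\to0$. Indeed, both $\sum\Lambda_{\mathcal B}$ and $\sum\Lambda_{\mathcal B}^2$ then tend to zero in probability, so the likelihood ratio tends to $1$.

Let $\chi(\pi)$ be the mean of $(H'(Y_t))_{t\in\mathcal B}$ over $E(\pi)$, and put $a=(a_t)_{t\in\mathcal B}$. Expanding the product gives
$$\Lambda_{\mathcal B}=\kappa\langle a,\chi(\Pi_{\mathcal B})\rangle+\Lambda'_{\mathcal B}.$$
The $U_t$ are i.i.d. uniform, so $\mathbb Ea_t^2\le2w$. Conditional Jensen and orthogonality of the terms in the expansion yield
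$$\mathbb E_0(\Lambda'_{\mathcal B})^2\le\sum_{r\ge2}\binom Tr(2\kappa^2w)^r\lesssim(\kappa^2wT)^2. \tag{9}$$

By Jensen's inequality and Hoeffding's lemma, $e^{\langle x,\chi(\pi)\rangle}\le e^{|x|^2/2}/|E(\pi)|$ for all $x$, where $|E(\pi)|$ denotes volume. Hence
$$|\chi(\pi)|^2\le2\log(1/|E(\pi)|). \tag{10}$$

For one pass, write $\pi=(y,y')$ for the incoming and outgoing states, and put
$$J_y=\sum_{y'}|E(y,y')|\,\chi(y,y')\chi(y,y')^{\mathsf T}.$$
For fixed $y$, the sets $E(y,y')$ form a partition. Thus $0\preceq J_y\preceq I$ by Jensen's inequality, and $\operatorname{tr}J_y\le2q$ by (10). This is the trace bound for quantised Fisher information of Barnes et al. (2020). Given $\mathcal G$, the incoming state is independent of the block's $Y_t$. Therefore
$$\mathbb E_0\langle a,\chi(\Pi_{\mathcal B})\rangle^2\le\mathbb E\max_ya^{\mathsf T}J_ya .$$

For several passes, let $J_\pi$ be the orthogonal projection onto the span of $\chi(\pi)$. Since $\mathbb P_0(\Pi_{\mathcal B}=\pi\mid\mathcal G)\le|E(\pi)|$, inequality (10) bounds $\mathbb E_0[|\chi(\Pi_{\mathcal B})|^2\mid\mathcal G]$ by twice an entropy, and so by $2q$. Therefore
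$$\mathbb E_0\langle a,\chi(\Pi_{\mathcal B})\rangle^2\le2q\,\mathbb E\max_\pi a^{\mathsf T}J_\pi a .$$

In either case, apply Theorem 7 below, add (9), and sum over the blocks. As $\kappa^2w\le w^{2\gamma-1}$, the result is at most a constant times the left side of (8). ∎

The maximum over states allows the memory to depend on the coefficients in any way. The remaining two theorems concern one block, with $T$ as in Theorem 6.

**Theorem 7 (Bound on one block).** *Let $J_y$ be a family of at most $2^q$ real symmetric matrices, depending only on $D$, with $0\preceq J_y\preceq I$ and $\operatorname{tr}J_y\le2q$. Then*
$$\mathbb E\max_ya^{\mathsf T}J_ya\lesssim TwR\,(q/k)^p+q\log n .$$

*Proof.* For complex vectors put $\|x\|_*=\max_y|J_y^{1/2}x|\le|x|$. Since $|U_t-X_t|\lesssim wR$, the entry $a_t$ vanishes outside a strip $|X_t-u|\le c\,wR$. Inside this strip, $U_t=X_t+\sum_rf_r(Z_t)$.

Colour $z$ by the residues of $\lfloor Nz_1\rfloor,\dots,\lfloor Nz_m\rfloor$ modulo $3$. By the triangle inequality, it suffices to treat the entries of $a$ belonging to one of the $3^m$ colours. Call a coefficient *active* if its cell contains points of that colour. Fourier inversion writes this part of $a$ as
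$$\int\widehat{G'}(\xi)\,a^\xi\,d\xi,$$
where $a^\xi_t=e^{2\pi i\xi(U_t-u)/w}$ for strip observations of the chosen colour, and $a^\xi_t=0$ otherwise. The frequencies $|\xi|<R^{-1/2}$ contribute a vector of length $\lesssim R^{-A/2}\sqrt T\le1$. By Minkowski's inequality, it remains to bound $\mathbb E\|a^\xi\|_*^2$ uniformly for $|\xi|\ge R^{-1/2}$.

At a point of the chosen colour, each field has exactly one nonzero active bump, and its value is $1$. The nonzero entries therefore have the form
$$a^\xi_t=c_t\prod_{r=1}^p\theta_{r,I_r(t)},\qquad \theta_{r,I}=e^{2\pi i\xi\sigma_{r,I}} .$$
Here $I_r(t)$ is the cell of field $r$ containing $Z_t$, and the unimodular number $c_t$ depends only on $D$ and the inactive coefficients. By Theorem 8 below, the $\theta_{r,I}$ may be replaced by independent uniform points of the unit circle. Since $\|a^\xi\|_*^2\le n$, this changes the expectation by $O(1/n)$. Make the replacement, and condition on $D$ and the inactive coefficients.

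Choose at most $q$ cells in each field, and count the strip observations that lie in a chosen cell of every field. Let $B$ be the largest possible count. Then, for every real vector $x$,
$$\mathbb E\Big|\sum_tx_ta^\xi_t\Big|^{2q}\le B^q|x|^{2q}. \tag{11}$$
This follows from the counting argument of Rudin (1960) and Blei (1984). Expand the $q$-th power of the sum into monomials in $\theta$, which are orthonormal. A monomial involves at most $q$ cells of each field, so at most $B^q$ ordered tuples of observations produce it. Applying the Cauchy–Schwarz inequality to each coefficient proves (11).

Let $g$ be a standard real Gaussian vector. Every complex vector $x$ satisfies $|x|^{2q}\le(c_1/q)^q\,\mathbb E|\langle g,x\rangle|^{2q}$, with $c_1$ absolute. The assumptions on $J_y$ give $\mathbb E\exp(|J_y^{1/2}g|^2/4)\le e^{q}$, and hence $\mathbb E|J_y^{1/2}g|^{2q}\le(4eq)^q$. Using (11),
$$\mathbb E|J_y^{1/2}a^\xi|^{2q}\le(c_1/q)^q\,\mathbb E|\langle J_y^{1/2}g,a^\xi\rangle|^{2q}\le(4ec_1B)^q .$$
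Sum over $y$ and take the $q$-th root. The conditional mean of $\|a^\xi\|_*^2$ is at most $8ec_1B$.

Finally, there are at most $k^{pq}$ choices of cells. Given $\sigma$, each count is binomial with mean $\lesssim TwR(q/k)^p$. Bounding the expected maximum by the logarithm of the sum of the exponential moments gives $\mathbb EB\lesssim TwR(q/k)^p+q\log n$. ∎

**Theorem 8 (A block does not reveal the phases).** *Let $|\xi|\ge R^{-1/2}$. Consider the joint law of $D$, the inactive coefficients and the phases $e^{2\pi i\xi\sigma}$ of the active coefficients. Replacing the phases by independent uniform points of the circle changes this law by $O(n^{-2})$ in total variation.*

*Proof.* Let $x$ be one coefficient, and condition on all the others. The joint density of $x$ and $D$ is
$$\Phi(x,D)=R^{-1}\varpi(x/R)\prod_tg_x(X_t,Z_t),$$
where $g_x\ge1/2$ is the density of $(X,Z)$. By (7), $|\partial_x^\nu g_x|\lesssim w^\nu$ for $1\le\nu\le A$. This derivative vanishes unless $Z$ lies in the support of the bump, which has measure $O(1/k)$. Under $g_x$, the ratio $\partial_x^\nu g_x/g_x$ therefore has mean zero and second moment $O(w^{2\nu}/k)$.

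Differentiate $\prod_tg_x$ a total of $\nu$ times and divide by $\prod_tg_x$. The result is a combination, with bounded coefficients, of a bounded number of sums
$$\sum_{t_1,\dots,t_r\text{ distinct}}\ \prod_{i=1}^r\frac{\partial_x^{\nu_i}g_x}{g_x}(X_{t_i},Z_{t_i}),\qquad \nu_i\ge1,\quad\sum_i\nu_i=\nu .$$
Terms with different index sets are orthogonal. Each sum thus has second moment
$$\lesssim(T/k)^rw^{2\nu}\le(wR)^{-2r}w^{2\nu}\le R^{-2\nu}.$$
Leibniz's rule now gives $\iint|\partial_x^A\Phi|\,dx\,dD\lesssim R^{-A}$. After $A$ integrations by parts,
$$\sum_{l\ne0}\int\Big|\int e^{2\pi il\xi x}\Phi(x,D)\,dx\Big|\,dD\lesssim\sum_{l\ne0}(|l\xi|R)^{-A}\lesssim n^{-3}.$$
The inner integrals are the Fourier coefficients, at nonzero frequencies, of the joint density of the phase and $D$. Their sum bounds the cost of replacing this one phase by an independent uniform point. Replace the at most $pk\lesssim n$ phases one at a time. ∎

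### 5.3. Computing all trees with polynomial memory

The obstruction in Theorem 5 is due to memory alone. To see this, one can keep a table of counts for every edge and proceed tree by tree, as in the usual stepwise estimation of vines.

**Theorem 9 (All trees).** *On $\mathcal V$, one pass and $O(n^{1/\gamma}\log n)$ bits suffice to estimate all pair copulas with uniform error $O(\sqrt{\log n/n})$ on $[0,1]^2$, with probability tending to one.*

*Proof.* Put $\Delta=\sqrt{\log n/n}$, $g=1/\lceil n^{1/(2\gamma)}\rceil$ and $\delta=\Delta/g$. Since $\gamma\ge3$, we have $\delta^2=o(\Delta)$ and $\delta=o(g)$. Divide the stream into $d$ segments of length $\lfloor n/d\rfloor$, one for the margins and one for each tree. Counts on the grid of spacing $g$, followed by local polynomial interpolation, estimate the margins with uniform error $O(\Delta)$.

Suppose that earlier segments have produced functions $\hat U(X,Z)$ and $\hat V(Y,Z)$ that are uniformly within $O(\delta)$ of $U$ and $V$. For each grid point $(a,b)$, record the frequencies $\hat a,\hat b,\hat c$ in the new segment of $\{\hat U\le a\}$, $\{\hat V\le b\}$ and their intersection.

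Given $Z=z$, the difference $1_{\{\hat U\le a\}}-1_{\{U\le a\}}$ is a bounded function $e_1$ of $U$, supported within $O(\delta)$ of $a$. Define $e_2$ similarly for $V$. Since $(U,V)$ is independent of $Z$, and $C$ has bounded second derivatives, the conditional probability of the intersection is
$$C(a,b)+\partial_1C(a,b)\int e_1+\partial_2C(a,b)\int e_2+O(\delta^2).$$
Averaging over $z$ gives $\mathbb E\hat c=C(\mathbb E\hat a,\mathbb E\hat b)+O(\delta^2)$. By Hoeffding's inequality, with probability tending to one, every grid point satisfies
$$\hat c=C(\hat a,\hat b)+O(\Delta),\qquad |\hat a-a|+|\hat b-b|=o(g).$$

Thus $C$ is known to within $O(\Delta)$ on a known, almost equally spaced product grid. Interpolate on $\lceil\gamma\rceil$ consecutive nearby nodes in each direction. The Lagrange basis polynomials are $O(1)$ and their first derivatives are $O(1/g)$. Comparison with a Taylor polynomial gives error $O(\Delta+g^\gamma)=O(\Delta)$ for $C$, and $O(\delta)$ for its first derivatives.

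Clip the derivative estimates to $[0,1]$. The true derivatives are Lipschitz, so the resulting functions for the next tree again have error $O(\delta)$. This completes the induction. Each edge uses $O(g^{-2})$ counters. ∎

## 6. Conclusion

For simplified vines of smoothness $\gamma\ge3$ with densities bounded below, a prescribed value of a pair copula in tree $j\ge2$ can be estimated from an i.i.d. stream at the parametric rate with polylogarithmic memory exactly when $j\le\gamma$. Up to that depth, the lower trees never need to be stored accurately. Beyond it, no choice of summary, and no subpolynomial number of passes, avoids polynomial memory.

On $\mathcal P_m$, for $\gamma<j<2\gamma-1$, the one-pass memory needed for error $n^{-1/2+o(1)}$ is $n^{\mu+o(1)}$. Within the vine class the exact exponent beyond the threshold is not determined here. It is at least $\mu/(j-1)$, at most $1/\gamma$, and at most $\mu$ when $j<2\gamma-1$. The upper bounds do not cover margins that are merely continuous or pair copulas with unbounded densities.

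## Appendix A. Local estimates

This appendix uses the notation of Sec. 3. Extend $F_i(\cdot\mid z)$ by $0$ and $1$ outside $[0,1]$. The functions $q_i$ stay a fixed distance from $0$ and $1$, and $\|q_i\|_\beta\lesssim1$ by the implicit function theorem.

### A.1. Computing a fit

Consider $p_1$ on a cube $Q$ of level $l$; the treatment of $p_2$ is the same. Let $\phi(z)$ be the vector of monomials of degree less than $\beta$, in coordinates that rescale $Q$ to the unit cube. The Taylor polynomial $p_*=\theta_*\cdot\phi$ of $q_1$ satisfies $\sup_Q|p_*-q_1|\lesssim\delta_l$, and $\theta_*$ lies in a fixed ball centred at zero.

Start at $\theta_0=0$. At the $t$-th observation in $Q$, for $t\le t_l$, let $\theta_t$ be the projection onto that ball of
$$\theta_{t-1}-\frac1{\lambda t}\big(1_{\{X\le\theta_{t-1}\cdot\phi(Z)\}}-u\big)\phi(Z),$$
where the constant $\lambda>0$ is chosen below. The fit is $p_1=\theta_{t_l}\cdot\phi$.

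For bounded $x$,
$$(F_1(x\mid z)-u)(x-q_1(z))\gtrsim(x-q_1(z))^2,\qquad |F_1(x\mid z)-u|\le M|x-q_1(z)|.$$
The conditional Gram matrix of $\phi(Z)$ on $Q$ is uniformly positive definite. Hence there is a fixed $\lambda>0$ such that, for every $\theta$ in the ball,
$$\mathbb E\big[(1_{\{X\le\theta\cdot\phi\}}-u)\,(\theta-\theta_*)\cdot\phi\;\big|\;Z\in Q\big]\ge\lambda|\theta-\theta_*|^2-O(\delta_l^2).$$

Put $d_t=|\theta_t-\theta_*|^2$. Projection does not increase this distance, and $\delta_l^2\le2/t$. Expanding the fourth power gives
$$\mathbb Ed_t^2\le\Big(1-\frac4t\Big)\mathbb Ed_{t-1}^2+O\Big(\frac{\mathbb Ed_{t-1}}{t^2}+\frac1{t^4}\Big)\le\Big(1-\frac3t\Big)\mathbb Ed_{t-1}^2+O(t^{-3}).$$
Rounding towards zero adds $O(n^{-10})$, which is absorbed in the last term. Since $(t-3)t^2\le(t-1)^3$, induction gives $\mathbb Ed_t^2\lesssim t^{-2}$. Taking $t=t_l$ proves (1).

### A.2. Bias and variance of the smoothed counts

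Fix $z$ and omit it from the notation. Put
$$\Gamma(a,b)=C(a,b)-C(u,v)-\partial_1C(u,v)(a-u)-\partial_2C(u,v)(b-v).$$
Since $K((p_1-X)/w)=\int1_{\{X\le p_1-wx\}}K'(x)\,dx$,
$$\ell(\mathbb E_z\Psi(W;p)-\psi)=\iint\Gamma\big(F_1(p_1-wx),F_2(p_2-wy)\big)K'(x)K'(y)\,dx\,dy .$$

The Taylor polynomial of $\Gamma$ at $(u,v)$ has no constant or linear terms. Substitute into it the Taylor expansions of $F_1(q_1+x)$ and $F_2(q_2+y)$. With $r=|(x,y)|$, their remainders contribute $O(r\cdot r^\beta)=O(r^\gamma)$. Thus
$$\Gamma\big(F_1(q_1+x),F_2(q_2+y)\big)=\Theta(x,y)+O(r^\gamma),$$
where $\Theta$ is a polynomial with bounded coefficients whose terms have degrees in $[2,\gamma)$. When $r$ is bounded away from zero, this holds by boundedness.

The kernel reproduces $\Theta$. The double integral is therefore
$$\Theta(p_1-q_1,p_2-q_2)+O\big((e+w)^\gamma\big)=O(e^2+w^\gamma).$$
This is the first bound in (2). The second follows in the same way from the expansions of order $\beta$ of $F_1$, $F_2$ and $C(F_1,F_2)$, in which linear terms remain.

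Changing $q_1$ to $p_1$ changes $K_1$ by $O(\min(1,e/w))$, and only on an event of probability $O(e+w)$. The same holds for $K_2$. This proves the first bound in (3). Finally, $\Psi(W;q)$ and $\Psi^*(W)$ are bounded, and they agree unless $|X-q_1|\le w$ or $|Y-q_2|\le w$. This proves the second.
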